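\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\Mp}{M^{\dagger}}
\newcommand{\nm}[1]{\|#1\|_{\mathrm m}}
\newcommand{\nr}[1]{\|#1\|_{\mathrm r}}
\newcommand{\eb}{\mathbf{e}}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sign}{Sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}

\title{Dynamic allocation with worst-case optimal actuator oversizing under symmetric convex magnitude and rate constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the allocation of $m_c$ control efforts among $m_a>m_c$ actuators whose magnitudes and rates are confined to symmetric convex bodies. The influence matrix is known, constant and of full row rank. A causal allocator may fail to reproduce an effort that the actuators could deliver if it were known in advance. We prove that enlarging both constraint sets by the factor $m_a-m_c+1$ always makes up for this lack of preview. In all dimensions, the factor is exact in the worst case over actuator systems: no smaller magnitude factor suffices, whatever rate factor is fixed. A linear dynamic allocator of order $m_a-m_c$ comes arbitrarily close to this magnitude factor, at the expense of a larger rate factor. For decentralized constraints, the worst-case factor for a given $m_c$ lies between $m_c+1$ and a constant times $m_c^2$, although the number of actuators is unrestricted. Finally, a nonlinear allocator brings the rate factor arbitrarily close to one at the expense of a larger magnitude factor, whereas stable linear time-invariant allocators need a rate factor of at least $m_a-m_c$ in the worst case.
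\end{abstract}

\section{Introduction}

Control allocation lets an over-actuated system be designed in two steps. A controller requests forces and torques, and an allocator distributes them among the actuators \cite{JF}. If only magnitudes are limited, this separation need not cost anything, since a convex program solved at each instant delivers every attainable effort. Rate limits change the picture. The present distribution then determines which efforts can be delivered next, and the allocator does not know which ones will be requested.

Many techniques address this difficulty. Rates are allocated in \cite{DB}, together with a restoring motion in the kernel of the influence matrix. Linear and quadratic programs are used in \cite{Bodson,Hark}, and an adaptive scheme for uncertain systems is given in \cite{TY}. Rate obstructions caused by a nonlinear actuator map are studied in \cite{FM}. Dynamic allocators, which avoid online optimization, are proposed in \cite{Zac} for both magnitude and rate saturation. For magnitude saturation, they are co-designed with anti-windup gains through linear matrix inequalities in \cite{AL21}. Alves Lima and Tarbouriech \cite{AT} extend this co-design to disturbances and uncertain influence matrices, and they list other actuator nonlinearities as future work. To our knowledge, these works leave open how much of the capability of the actuators is lost to allocation, and whether a more elaborate allocator could lose less.

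Comparisons with a decision maker who knows the future are common elsewhere. Giving extra resources to an online algorithm is the approach of \cite{KP} in scheduling. The closest notion to ours is the price of causality of \cite{LSPV}, which compares causal and noncausal procurement costs for covering a set of demand signals. In convex body chasing, a ratio equal to the dimension is achievable in every norm \cite{Sellke}. That ratio concerns the total distance travelled and does not bound the instantaneous rate.

In the current paper, we determine how much larger the actuators must be for a causal allocator to reproduce exactly every effort that the original actuators can deliver with full preview. The influence matrix is known and the constraints are symmetric and convex. With $n_f=m_a-m_c$, the results are the following.
\begin{itemize}
\item[i)] The factor $n_f+1$ in magnitude and rate always suffices (Theorem~\ref{th:exact}). The linear structure of \cite{Zac,AL21,AT}, with suitable weights, approaches this magnitude factor if a larger rate factor is accepted (Theorem~\ref{th:lin}).
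\item[ii)] For every pair $(m_c,m_a)$, no smaller magnitude factor works for all actuator systems, whatever rate factor is fixed. For a given $n_f$, this remains true for decentralized constraints when $m_c=2^{n_f}$ (Theorem~\ref{th:low}).
\item[iii)] For decentralized constraints, the same linear structure achieves factors of order $m_c^2$ for any number of actuators and any bandwidths (Theorem~\ref{th:axes}). No causal allocator can guarantee a magnitude factor below $m_c+1$ in that generality (Theorem~\ref{th:low}).
\item[iv)] Any rate factor above one is achievable, with a larger magnitude factor (Theorem~\ref{th:rate}). Stable linear time-invariant allocators need a rate factor of at least $n_f$ in the worst case (Proposition~\ref{pr:rate}).
\end{itemize}

The paper is organized as follows. Section~\ref{sec:pb} describes the actuators, the loop and the allocators. Section~\ref{sec:prelim} gathers the tools, and Section~\ref{sec:main} states and proves the results. The computation of the weights is discussed in Section~\ref{sec:optim}. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:conclu} concludes.\\

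\noindent\textbf{Notation.} For a vector $v$, $|v|$ is the Euclidean norm and $v_i$ is the $i$th component, written $v_{(i)}$ if the name already has a subscript. The canonical basis vectors are $\eb_i$, and $\mathbf 1$ is the vector of ones. For a matrix $X$, $X_{(i)}$ is its $i$th row, $\|X\|$ its spectral norm, $\|X\|_*$ the sum of its singular values, and $\abs(X)$ the matrix of the absolute values of its entries. Between vectors or matrices, $\le$ is entrywise, while $\succeq$ is the semidefinite order. The set-valued sign function is $\Sign$, with $\Sign(0)=[-1,1]$. Scalar functions act componentwise on vectors.

\section{Problem formulation}\label{sec:pb}

\subsection{General view}

The actuator outputs $u(t)\in\reals^{m_a}$ generate the plant input $u_p=Mu\in\reals^{m_c}$. An \emph{actuator system} consists of the influence matrix $M$ and the sets of allowed magnitudes and rates. The following assumption holds throughout.

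\begin{assump}
The matrix $M$ is known, constant and of full row rank, and $n_f=m_a-m_c\ge1$. The allowed magnitudes and rates are the unit balls of two norms $\nm{\cdot}$ and $\nr{\cdot}$ on $\reals^{m_a}$.
\end{assump}

The system is \emph{decentralized} if, for some positive bounds $\bar u_i$ and $\bar r_i$,
\begin{equation}\label{eq:dec}
\nm{u}=\max_i |u_i|/\bar u_i,\qquad \nr{u}=\max_i |u_i|/\bar r_i .
\end{equation}
Other norms describe, for example, actuators that share a power supply.

An absolutely continuous signal $u:[0,\infty)\to\reals^{m_a}$ is \emph{$(\alpha,\beta)$-admissible} if $\nm{u(t)}\le\alpha$ for all $t$ and $\nr{\dot u(t)}\le\beta$ for almost all $t$. It is \emph{admissible} if this holds with $\alpha=\beta=1$. A demand $y_c:[0,\infty)\to\reals^{m_c}$ is \emph{feasible} if $y_c=Mu^*$ for some admissible $u^*$, called a \emph{witness}. A witness may depend on the whole future of the demand, and it is never available to the allocator.

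\subsection{Plant and controller description}

As in \cite{AT}, the demand may come from the loop
\begin{equation}\label{eq:loop}
\mathcal P\sim\begin{cases}\dot x_p=A_px_p+B_pu_p+B_ww,\\ y_p=C_px_p,\end{cases}
\qquad
\mathcal C\sim\begin{cases}\dot x_c=A_cx_c+B_cy_p,\\ y_c=C_cx_c+D_cy_p,\end{cases}
\end{equation}
where $w$ is a disturbance. The \emph{ideal loop} is obtained with $u_p=y_c$ and is supposed to be asymptotically stable. None of the designs below uses the matrices in \eqref{eq:loop}.

\subsection{Dynamic allocation function description}

An \emph{allocator} maps each feasible demand $y_c$ to an actuator command $y_f$ with $My_f=y_c$. It is \emph{causal} if, for every $t$, demands that agree on $[0,t]$ produce commands that agree on $[0,t]$. No other restriction is imposed, so optimization-based allocators with unlimited memory are included.

The particular allocators that we design use two weights $W,V\succeq0$, both positive definite on $\ker M$. By simultaneous diagonalization, there is a basis matrix $N\in\reals^{m_a\times n_f}$ of $\ker M$ such that
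\begin{equation}\label{eq:N}
N^\T WN=I,\qquad N^\T VN=\Lambda^{-2},\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_{n_f}),\quad\lambda_k>0 .
\end{equation}
The matrix $\Mp=(I-N\Lambda^2N^\T V)M^\T(MM^\T)^{-1}$ satisfies $M\Mp=I$ and $N^\T V\Mp=0$. All our allocators start from
\begin{equation}\label{eq:init}
y_f(0)=(I-NN^\T W)\Mp y_c(0),
\end{equation}
so that $My_f(0)=y_c(0)$ and $N^\T Wy_f(0)=0$. For a gain $g>0$, the linear one is
\begin{equation}\label{eq:F}
\mathcal F\sim\begin{cases}\dot x_f=K_fN^\T WNx_f+K_fN^\T W\Mp y_c,\\ y_f=Nx_f+\Mp y_c,\end{cases}\qquad K_f=-g\Lambda,
\end{equation}
with $x_f(0)=-N^\T W\Mp y_c(0)$.

\begin{remark}
System \eqref{eq:F} is the allocator of \cite{AL21,AT}, except that the right inverse is weighted and that $W$ may be semidefinite and nondiagonal. The anti-windup terms of those works can be added to \eqref{eq:loop} and \eqref{eq:F}. They vanish as long as the actuators follow their command.
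\end{remark}

\subsection{Closed-loop system and problem formulation}

We suppose that the actuators start at $y_f(0)$ and that $u=y_f$ as long as the command is admissible. The closed loop then coincides with the ideal loop.

An allocator \emph{achieves} $(\alpha,\beta)$ if it maps every feasible demand to an $(\alpha,\beta)$-admissible command. In other words, actuators oversized by $\alpha$ in magnitude and by $\beta$ in rate deliver in real time whatever the original ones deliver with full preview. The problem is to find the smallest factors that causal allocators can guarantee from the dimensions alone, and to design allocators that achieve them.

\section{Preliminary results}\label{sec:prelim}

The first lemma is a form of John's theorem \cite{John} and of the Kiefer--Wolfowitz equivalence theorem \cite{KW}. We recall its short proof.

\begin{lem}\label{lem:john}
For every norm $\|\cdot\|_\circ$ on $\reals^{m_a}$ there is $W\succeq0$ such that $u^\T Wu\le\|u\|_\circ^2$ for all $u$, and $\|e\|_\circ^2\le n_f\,e^\T We$ for all $e\in\ker M$.
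\end{lem}
\begin{proof}
Let $N_0$ be a basis matrix of $\ker M$. The matrices $W\succeq0$ with the first property form a compact convex set, which contains a positive definite matrix. Let $W$ maximize $\log\det(N_0^\T WN_0)$ on this set. If $c$ has dual norm at most one, then $cc^\T$ belongs to the set. Differentiation in the direction $cc^\T-W$ gives $c^\T N_0(N_0^\T WN_0)^{-1}N_0^\T c\le n_f$. By the Cauchy--Schwarz inequality, $(c^\T e)^2\le n_f\,e^\T We$ on $\ker M$. It remains to maximize over $c$.
\end{proof}

We call $W$ and $V$ \emph{John weights} if they satisfy Lemma~\ref{lem:john} for $\nm{\cdot}$ and $\nr{\cdot}$, respectively. By \eqref{eq:N}, the matrices $W^{1/2}N$ and $V^{1/2}N\Lambda$ have orthonormal columns. John weights therefore satisfy, for all $u$ and $\xi$,
\begin{gather}
|N^\T Wu|\le\nm{u},\qquad |\Lambda N^\T Vu|\le(u^\T Vu)^{1/2}\le\nr{u},\label{eq:J1}\\
\nm{N\xi}\le\sqrt{n_f}\,|\xi|,\qquad \nr{N\Lambda\xi}\le\sqrt{n_f}\,|\xi|.\label{eq:J2}
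\end{gather}

The next lemma, valid for any weights, describes the gap between the command and a witness.

\begin{lem}\label{lem:err}
Let $u^*$ be a witness of $y_c$, and let $y_f$ be absolutely continuous with $My_f=y_c$ and \eqref{eq:init}. Then $y_f=u^*+N\eta$, where
\begin{equation}\label{eq:eta}
\eta=N^\T W(y_f-u^*),\qquad \Lambda^{-1}\dot\eta=\Lambda N^\T V(\dot y_f-\dot u^*),\qquad \eta(0)=-N^\T Wu^*(0).
\end{equation}
For the allocator \eqref{eq:F},
\begin{equation}\label{eq:etalin}
\Lambda^{-1}\dot\eta=-g\eta-gN^\T Wu^*-\Lambda N^\T V\dot u^* .
\end{equation}
\end{lem}
\begin{proof}
Since $y_f-u^*\in\ker M$, relations \eqref{eq:eta} follow from \eqref{eq:N} and \eqref{eq:init}. For \eqref{eq:F}, the identity $N^\T V\Mp=0$ gives $\Lambda N^\T V\dot y_f=\Lambda^{-1}\dot x_f=-gN^\T Wy_f=-g(\eta+N^\T Wu^*)$.
\end{proof}

The lower bounds rely on a reduction to a finite game in which the actuators freeze one after the other. A \emph{play} is a sequence $u^0=0,u^1,\dots,u^{m_a}$ in $\reals^{m_a}$ such that $\nm{u^j}\le1$ and the first $j-1$ components of $u^j$ and $u^{j-1}$ coincide.

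\begin{lem}\label{lem:play}
Fix $M$, a norm $\nm{\cdot}\ge\|\cdot\|_\infty$ and $\beta,\delta>0$. There is a rate norm of the form \eqref{eq:dec} with the following property. If a causal allocator achieves $(\alpha,\beta)$, then one can associate with each play two vectors $v,\hat u\in\reals^{m_a}$ such that
\begin{enumerate}
\item $v_j$ depends only on $Mu^1,\dots,Mu^j$;
\item $M\hat u=Mu^{m_a}$, $\nm{\hat u}\le\alpha$ and $\|\hat u-v\|_\infty\le\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\rho=1+2\beta/\delta$, $\bar r_j=\rho^j$, $t_0=0$ and $t_j=t_{j-1}+2\rho^{-j}$. Let $u^*$ interpolate the values $u^*(t_j)=u^j$ linearly and stay constant after $t_{m_a}$. On $[t_{j-1},t_j]$ only the components $i\ge j$ move, at a speed of at most $\rho^j\le\bar r_i$. Hence $u^*$ is admissible.

Let $y_f$ be the response to $Mu^*$, and set $v_j=y_{f(j)}(t_j)$ and $\hat u=y_f(t_{m_a})$. Item 1 follows from causality. Item 2 follows from the definitions and from $|\hat u_j-v_j|\le\beta\rho^j\sum_{i>j}2\rho^{-i}\le\delta$.
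\end{proof}

The last lemma is a time-varying counterpart of the classical bound of the peak gain by the sum of the Hankel singular values \cite{BD}.

\begin{lem}\label{lem:abs}
Let the rows and columns of a real matrix $X$ carry positive labels $r_i$ and $\lambda_k$. Suppose that, for every $\omega>0$, the two submatrices
\[
\{i:r_i\ge\omega\}\times\{k:\lambda_k\le\omega\},\qquad \{i:r_i\le\omega\}\times\{k:\lambda_k\ge\omega\},
\]
called corners, satisfy $\|\cdot\|_*\le\nu$. Then $\|\abs(X)\|\le4\nu$.
\end{lem}
\begin{proof}
It suffices to bound $x^\T\abs(X)y$ for unit vectors $x,y$ with positive entries. Split $[0,1)$ into consecutive intervals $A_i$ of lengths $x_i^2$, in order of increasing $r_i$. Split it also into intervals $B_k$ of lengths $y_k^2$, in order of increasing $\lambda_k$. For $\tau\in[0,2]$, let
\[
U_{ik}(\tau)=\frac{\text{length of }A_i\cap(\tau-B_k)}{x_iy_k}.
\]
These are the inner products between two orthonormal families of $L_2(\reals)$, so $\|U(\tau)\|\le1$. Moreover, $\int_0^2U_{ik}(\tau)\,d\tau=x_iy_k$.

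Fix $\tau$. If $U_{ik}>0$, $U_{i'k'}>0$ and $r_i<r_{i'}$, then $\lambda_k\ge\lambda_{k'}$. Hence the positive entries with $r_i\ge\lambda_k$ all lie in one corner of the first type, with $\omega$ the smallest of their row labels. The other positive entries lie in one corner of the second type, with $\omega$ the largest of their row labels.

Changing signs or deleting entries of a nonnegative matrix does not increase its norm. The duality between $\|\cdot\|$ and $\|\cdot\|_*$, applied to each of the two corners, then gives $\sum_{i,k}U_{ik}(\tau)|X_{ik}|\le2\nu$. Integration over $\tau$ ends the proof.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Design with general constraints}

The first allocator combines a rate allocation with a restoring motion in the kernel, an arrangement that goes back to \cite{DB}. The guarantee comes from the choice of the weights and of the restoring law. Let
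\begin{equation}\label{eq:relay}
\begin{gathered}
\dot y_f=\psi-N\Lambda\varsigma,\qquad \varsigma\in\Sign(N^\T Wy_f),\\
\psi(t)=\arg\min\{v^\T Vv:\ Mv=\dot y_c(t),\ \nr{v}\le1\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{th:exact}
For every actuator system, \eqref{eq:init} and \eqref{eq:relay} with John weights define a causal allocator that achieves $(n_f+1,\,n_f+1)$.
\end{theorem}
\begin{proof}
Let $u^*$ be a witness. For almost every $t$, the constraint set in \eqref{eq:relay} contains $\dot u^*(t)$, and the cost is strictly convex on it. Thus $\psi$ is well defined, bounded and measurable.

The variable $z=N^\T Wy_f$ must solve $\dot z\in N^\T W\psi-\Lambda\Sign(z)$ with $z(0)=0$. These are decoupled scalar inclusions. A solution exists \cite{Fil}, and it is unique because $\Sign$ is monotone. It determines $\varsigma$ almost everywhere, and hence $y_f$, in a causal way. Since $M\dot y_f=\dot y_c$, we have $My_f=y_c$.

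The optimality of $\psi$ gives $(\dot u^*-\psi)^\T V\psi\ge0$, and therefore
\[
(\psi-\dot u^*)^\T V(\psi-\dot u^*)\le\dot u^{*\T}V\dot u^*\le1 .
\]
By \eqref{eq:J1} and \eqref{eq:eta}, it follows that $\Lambda^{-1}\dot\eta=c-\varsigma$ with $|c|\le1$, that $|z-\eta|\le1$, and that $|\eta(0)|\le1$.

Whenever $\eta_k>1$, we have $z_k>0$, so $\varsigma_k=1$ and $\dot\eta_k\le0$. Likewise, $\dot\eta_k\ge0$ whenever $\eta_k<-1$. Hence $|\eta_k|\le1$ at all times, for every $k$. Then \eqref{eq:J2} yields
\[
\nm{y_f}\le1+\sqrt{n_f}\,|\eta|\le1+n_f,\qquad \nr{\dot y_f}\le1+\sqrt{n_f}\,|\varsigma|\le1+n_f. \qedhere
\]
\end{proof}

The linear allocator needs neither $\dot y_c$ nor online optimization, and it achieves factors of the same order.

\begin{theorem}\label{th:lin}
For every actuator system and every $g>0$, the allocator \eqref{eq:F} with John weights achieves
\[
\alpha=1+n_f(1+g^{-1}),\qquad \beta=1+(n_f+\sqrt{n_f})(1+g).
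\]
\end{theorem}
\begin{proof}
By \eqref{eq:etalin} and \eqref{eq:J1}, $\Lambda^{-1}\dot\eta=-g\eta+c$ with $|c|\le1+g$, and $|\eta(0)|\le1$. Since $\Lambda$ is diagonal, $|\eta_k|\le1+g^{-1}$ for every $k$. Hence $|\eta|\le\sqrt{n_f}(1+g^{-1})$ and $|\Lambda^{-1}\dot\eta|\le(\sqrt{n_f}+1)(1+g)$. Apply \eqref{eq:J2} to $y_f=u^*+N\eta$ and to its derivative.
\end{proof}

\subsection{Worst-case optimality}

\begin{theorem}\label{th:low}
Let $\beta>0$ be arbitrary. In each of the following cases, there is an actuator system for which no causal allocator achieves $(\alpha,\beta)$.
\begin{enumerate}
\item Any $m_a>m_c\ge1$ and $\alpha<n_f+1$ are given. The system has $\nm{\cdot}=\|\cdot\|_1$ and decentralized rate bounds.
\item Any $n_f\ge1$ and $\alpha<n_f+1$ are given. The system is decentralized, with $m_c=2^{n_f}$.
\item Any $m_c\ge1$ and $\alpha<m_c+1$ are given. The system is decentralized, with $m_a=2^{m_c}$.
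\end{enumerate}
\end{theorem}
\begin{proof}
In each case we specify $M$, $\nm{\cdot}$ and $\delta$, take the rate bounds from Lemma~\ref{lem:play}, and suppose that a causal allocator achieves $(\alpha,\beta)$. The plays depend on signs $\sigma_j=\pm1$. Each sign is hidden in a kernel motion until the corresponding actuator has frozen. We write $n=n_f$ and $e=\hat u-u^{m_a}$, so that $Me=0$ and $\nm{e}\le\alpha+1$. The constants in $O(\theta)$ depend only on $\alpha$ and the dimensions.

\emph{Item 1.} Let first $m_c=1$. For a small $\theta>0$, take $M=[1\ \ \theta\ \cdots\ \theta^n]$, $\delta=\theta^{n+1}$ and $c=(1+n\theta)^{-1}$. Consider the plays
\[
u^j=c\Big(\theta\sum_{i\le j}\sigma_i\eb_i-\sigma_j\eb_{j+1}\Big)\quad(1\le j\le n),\qquad
u^{n+1}=c\Big(\theta\sum_{i\le n}\sigma_i\eb_i+\sigma_n\eb_{n+1}\Big).
\]
For $j\le n$ we have $Mu^j=c\sum_{i<j}\theta^i\sigma_i$, so $v_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Dividing $Me=0$ by $\theta^j$ gives
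\[
e_{j+1}=-\sum_{i\le j}\theta^{i-1-j}(\hat u_i-c\theta\sigma_i)+O(\theta)=z_j+c\sigma_j+O(\theta),
\]
where $z_j=c\sum_{i<j}\theta^{i-j}\sigma_i-\sum_{i\le j}\theta^{i-1-j}v_i$ depends only on $\sigma_1,\dots,\sigma_{j-1}$.

Choose the signs recursively so that $\sigma_jz_j\ge0$. Then $\sigma_j\hat u_{j+1}\ge c-O(\theta)$ for $j<n$, and $\sigma_n\hat u_{n+1}\ge2c-O(\theta)$. Thus $\alpha\ge\|\hat u\|_1\ge n+1-O(\theta)$, which is false for small $\theta$. For $m_c>1$, use $\diag(M,I_{m_c-1})$ and demands whose last $m_c-1$ components vanish. The added actuators must then stay at zero.

\emph{Item 2.} Let $P$ be the $2^n\times n$ matrix whose rows are all the sign vectors. Take $M=[P\ \ I]$ and $\nm{\cdot}=\|\cdot\|_\infty$. Consider the plays
\[
u^j=\Big(\sum_{i\le j}\sigma_i\eb_i,\ -\sigma_jP\eb_j\Big)\quad(1\le j\le n),\qquad u^j=(\sigma,\mathbf 1)\quad(j>n).
\]
For $j\le n$ we have $Mu^j=P\sum_{i<j}\sigma_i\eb_i$. We may therefore choose the signs recursively so that $\sigma_jv_j\le0$. In $M\hat u=Mu^{m_a}$, consider the row in which $P$ equals $\sigma^\T$. It shows that one component of $\hat u$ equals $1+\sum_{j\le n}\sigma_j(\sigma_j-\hat u_j)\ge1+n(1-\delta)$. This exceeds $\alpha$ for small $\delta$.

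\emph{Item 3.} Write $d=m_c$. Consider the tree whose root has one child, whose nodes of depths $1,\dots,d-1$ have two children, and whose leaves have depth $d$. It has $2^d$ nodes. Number them in depth-first preorder, place one actuator at each node, and take $\nm{\cdot}=\|\cdot\|_\infty$.

For an internal node $i$, let $h^i\in\reals^{m_a}$ equal $1$ on the leaves in the subtree of its first child, $-1$ on the leaves in the subtree of its second child (if any), and $0$ elsewhere. These Haar vectors form an orthogonal basis of the vectors supported on the leaves. Set $c_i(u)=u^\T h^i/|h^i|^2$ and $\gamma_i(u)=u_i+c_i(u)$. For a small $\theta>0$, take $\delta=\theta^{m_a+1}$ and define $M$ by
\[
(Mu)_{k+1}=\sum_{i\text{ of depth }k}\theta^{\,i}\gamma_i(u),\qquad k=0,\dots,d-1 .
\]
Each internal actuator enters only one row, so $M$ has full row rank. Moreover, $\eb_i-h^i\in\ker M$, and $h^i$ is supported on indices larger than $i$.

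Given a path $i_0,\dots,i_d$ from the root to a leaf and signs $\sigma_0,\dots,\sigma_d$, define a play by
\[
u^j=\sum_{l:\,i_l\le j}\sigma_l\eb_{i_l}-\begin{cases}\sigma_kh^{i_k}&\text{if $j=i_k$ with $k<d$},\\0&\text{otherwise.}\end{cases}
\]
For $k<d$, the vectors $Mu^j$ with $j\le i_k$ depend only on the pairs $(i_l,\sigma_l)$ with $l<k$. The same then holds for $v_1,\dots,v_{i_k}$.

Divide row $k+1$ of $Me=0$ by $\theta^{i_k}$. The nodes $i>i_k$ contribute $O(\theta)$. For a node $i<i_k$ of depth $k$, the functional $\gamma_i$ involves only actuators that precede $i_k$ and are off the path, so $|\gamma_i(e)-\gamma_i(v)|\le2\delta$. Finally, $|e_{i_k}-v_{i_k}+\sigma_k|\le\delta$. Therefore
\[
c_{i_k}(e)=z_k+\sigma_k+O(\theta),\qquad z_k=-v_{i_k}-\sum_{i<i_k\text{ of depth }k}\theta^{\,i-i_k}\gamma_i(v).
\]
The number $z_k$ is determined before $\sigma_k$ and $i_{k+1}$ are chosen. Choose $\sigma_k$ with $\sigma_kz_k\ge0$. Let $i_{k+1}$ be the child of $i_k$ on whose leaves $h^{i_k}$ equals $\sigma_0\sigma_k$, and set $\sigma_d=\sigma_0$. The Haar expansion of $e$ at the leaf $i_d$ gives
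\[
\sigma_0\hat u_{i_d}=1+\sigma_0e_{i_d}=1+\sum_{k<d}\sigma_kc_{i_k}(e)\ge d+1-O(\theta).
\]
This exceeds $\alpha$ for small $\theta$.
\end{proof}

By Theorem~\ref{th:exact} and item 1 of Theorem~\ref{th:low}, the smallest $\kappa$ such that every actuator system of dimensions $(m_c,m_a)$ has a causal allocator achieving $(\kappa,\kappa)$ is exactly $m_a-m_c+1$.

\subsection{Design with decentralized constraints}

Item 1 of Theorem~\ref{th:low} shows that, under a shared magnitude constraint, the loss grows with the number of actuators even for a single effort. This cannot happen under decentralized constraints. We make no attempt to optimize the constants.

\begin{theorem}\label{th:axes}
For every decentralized actuator system, there are diagonal positive definite weights $W$ and $V$ such that the allocator \eqref{eq:F} with $g=1$ achieves $(500\,m_c^2,\ 2000\,m_c^2)$.
\end{theorem}
\begin{proof}
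Write $d=m_c$ and choose the actuator units so that $\bar u_i=1$. Let $r_i$ be the integer power of two with $\bar r_i\le r_i<2\bar r_i$, and let $R=\diag(r_i)$. For a vector $b$ with positive entries, set
\[
B=\diag(b_i),\qquad W=B^2,\qquad V=B^2R^{-2},\qquad Q=BN,\qquad \tilde Q=R^{-1}Q\Lambda .
\]
By \eqref{eq:N}, both $Q$ and $\tilde Q$ have orthonormal columns. Define the nonnegative matrix
\[
T(b)=\sum_{X,Y\in\{Q,\tilde Q\}}\int_0^\infty\abs\big(X\Lambda e^{-\Lambda s}Y^\T\big)\,ds ,
\]
where the sum has four terms. This expression is unchanged when $(N,\Lambda)$ is replaced by $(NO,O^\T\Lambda O)$ with $O$ orthogonal. It can thus be evaluated with $N=N_0(N_0^\T WN_0)^{-1/2}$ and $\Lambda=(N^\T VN)^{-1/2}$, for a fixed kernel basis $N_0$. This shows that $T$ is continuous in $b$.

\emph{Step 1: if $T(b)b\le Kb$, the allocator achieves $(1+K,1+4K)$.} Let $p=Bu^*$ and $\tilde p=BR^{-1}\dot u^*$, extended to $t<0$ by $Bu^*(0)$ and $0$. Then $\abs(p)\le b$ and $\abs(\tilde p)\le b$. With $f=Q^\T p+\tilde Q^\T\tilde p$, Lemma~\ref{lem:err} gives
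\[
\Lambda^{-1}\dot\eta=-\eta-f,\qquad \eta(t)=-\int_0^\infty\Lambda e^{-\Lambda s}f(t-s)\,ds .
\]
Hence $\abs(Q\eta)$ and $\abs(\tilde Q\eta)$ are at most $T(b)b$. So is $\abs(\tilde Qf)$, because $\int_0^\infty\Lambda e^{-\Lambda s}ds=I$. Now $BN\eta=Q\eta$ and $BR^{-1}N\dot\eta=-\tilde Q(\eta+f)$. It follows that $|N_{(i)}\eta|\le K$ and $|N_{(i)}\dot\eta|\le2Kr_i\le4K\bar r_i$, as claimed.

\emph{Step 2: $\|T(b)\|\le464\,d^2$ for every $b$.} The columns of $Q$ span the subspace $\mathcal N=\ker(MB^{-1})$, of codimension $d$, and $Q^\T R^{-2}Q=\Lambda^{-2}$. They are thus eigenvectors of the compression of $R^{-2}$ to $\mathcal N$, and the columns of $R^{-2}Q-Q\Lambda^{-2}$ lie in $\mathcal N^\perp$. Consequently,
\begin{equation}\label{eq:rank}
\operatorname{rank}(R^{-2}Q-Q\Lambda^{-2})\le d,\qquad \operatorname{rank}(R^{-2}\tilde Q-\tilde Q\Lambda^{-2})\le d .
\end{equation}

Call a \emph{group} the set of all actuators with a given value of $r_i$. A vector of $\mathcal N$ supported on one group is an eigenvector of $R^{-2}$. We may therefore choose the eigenbasis as $Q=[Q_0\ \ Q_1]$, where $Q_0$ collects, group by group, orthonormal bases of these vectors. Then $\tilde Q=[Q_0\ \ \tilde Q_1]$, and
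\[
T(b)\le4\abs(Q_0Q_0^\T)+AA^\T,\qquad A=\abs(Q_1)+\abs(\tilde Q_1).
\]
Among the vectors supported on one group, those in $\mathcal N$ have codimension at most $d$. This has two consequences. First, $Q_0Q_0^\T$ is block diagonal, and each block is the identity minus an orthogonal projector of rank at most $d$. Bounding that projector in Frobenius norm gives $\|\abs(Q_0Q_0^\T)\|\le1+\sqrt d$. Second, since $Q_1^\T Q_0=0$, the rows of one group in $X\in\{Q_1,\tilde Q_1\}$ form a matrix of rank at most $d$. Its norm is at most one, so its nuclear norm is at most $d$.

We now apply Lemma~\ref{lem:abs} to such an $X$, with the labels $r_i$ and $\lambda_k$. Let $C$ be the submatrix with $r_i\ge2\omega$ and $\lambda_k\le\omega$, and restrict $R$ and $\Lambda$ accordingly. By \eqref{eq:rank}, $C-R^{-2}C\Lambda^2$ has rank at most $d$, and its norm is at most $5/4$. Hence
\[
\|C\|_*\le\tfrac54d+\tfrac14\|C\|_*,\qquad\text{that is,}\qquad \|C\|_*\le\tfrac53d .
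\]
The rows with $\omega\le r_i<2\omega$ belong to a single group. The first corner thus has nuclear norm at most $8d/3$. The same bound holds for the second corner, using $C-R^2C\Lambda^{-2}$ on the rows with $r_i\le\omega/2$. Lemma~\ref{lem:abs} gives $\|A\|\le64d/3$, and so $\|T(b)\|\le4(1+\sqrt d)+(64d/3)^2\le464\,d^2$.

\emph{Step 3: choice of $b$.} Let $K=464\,d^2+1$ and $b^0=\mathbf 1/\sqrt{m_a}$. By Step 2, the continuous map $b\mapsto(T(b)b+b^0)/K$ sends the compact convex set $\{b:\ b\ge b^0/K,\ |b|\le1\}$ into itself. By Brouwer's theorem it has a fixed point, which satisfies $T(b)b\le Kb$. Step 1 completes the proof.
\end{proof}

\subsection{Design with a small rate factor}

Theorem~\ref{th:low} shows that extra rate cannot replace extra magnitude in the worst case. The opposite exchange is possible. We use exponential prices, a device borrowed from online load balancing \cite{AAFPW}.

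Take John weights, ordered so that $\lambda_1\le\dots\le\lambda_{n_f}$. For $0<\varepsilon\le1$, set $\delta=\varepsilon/\sqrt{n_f}$, $\gamma=\delta/24$ and $h=1/(3\lambda_{n_f})$. Starting from \eqref{eq:init}, on each interval $[lh,(l+1)h)$ let $\dot y_f(t)$ be the solution of smallest Euclidean norm of
\begin{equation}\label{eq:price}
\min\{p^\T\Lambda N^\T Vv:\ Mv=\dot y_c(t),\ \nr{v}\le1+\varepsilon\},\qquad p=\sinh\big(\gamma N^\T Wy_f(lh)\big).
\end{equation}

\begin{theorem}\label{th:rate}
For every actuator system and every $0<\varepsilon\le1$, this allocator is causal and achieves
\[
\alpha=1+\frac{24\,n_f^{5/2}}{\varepsilon}\ln\frac{16\,n_f^{3/2}}{\varepsilon},\qquad\beta=1+\varepsilon .
\]
\end{theorem}
\begin{proof}
Write $n=n_f$. The constraint set in \eqref{eq:price} contains $\dot u^*(t)$, and the selected solution is a bounded Borel function of $\dot y_c(t)$. The allocator is thus well defined and causal, with $My_f=y_c$ and $\beta=1+\varepsilon$.

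Let $\xi=\Lambda^{-1}\dot\eta$. By \eqref{eq:J1} and \eqref{eq:eta}, $|\xi|\le3$. If $p\ne0$, the vector $\dot u^*-\delta N\Lambda p/|p|$ is feasible in \eqref{eq:price}, by \eqref{eq:J2}. Comparing costs gives $p^\T\xi\le-\delta|p|$, which also holds for $p=0$.

Let $s=\sinh(\gamma\eta)$. Each component of $N^\T Wy_f(lh)$ is within $1$ of that of $\eta(lh)$, hence within $2$ of that of $\eta(t)$. We have $|\sinh(x+y)-\sinh x|\le(e^{|y|}-1)(1+|\sinh x|)$ and $e^{2\gamma}-1\le3\gamma$. Thus $|p-s|\le3\gamma(\sqrt n+|s|)$, and
\begin{equation}\label{eq:drift}
s^\T\xi\le-\delta|s|+4|p-s|\le-\tfrac\delta2|s|+\tfrac12 .
\end{equation}

Let $q=8n/\delta$. We prove by induction on $j$ that $\cosh(\gamma\eta_j)\le q^j$ at all times. Consider
\[
L_j=\sum_{k\ge j}\frac{\lambda_j}{\lambda_k}\big(\cosh(\gamma\eta_k)-1\big)\le\sqrt n\,|s| .
\]
By \eqref{eq:drift} and the induction hypothesis,
\[
\frac{\dot L_j}{\gamma\lambda_j}=s^\T\xi-\sum_{k<j}s_k\xi_k\le-\tfrac\delta2|s|+\tfrac12+3\sqrt n\,q^{j-1}.
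\]
This is negative when $L_j>7nq^{j-1}/\delta$. Since $L_j(0)\le n$, we obtain $\cosh(\gamma\eta_j)\le1+7nq^{j-1}/\delta\le q^j$. Hence $|\eta_k|\le n\ln(2q)/\gamma$ for all $k$, and \eqref{eq:J2} gives $\nm{y_f}\le1+n^2\ln(2q)/\gamma=\alpha$.
\end{proof}

Nonlinearity is needed here. By a \emph{stable linear} allocator we mean a finite-dimensional linear time-invariant system, with a Hurwitz state matrix and an initial state that is linear in $y_c(0)$.

\begin{prop}\label{pr:rate}
For every $n_f\ge1$, $\beta<n_f$ and $\alpha>0$, there is a decentralized actuator system with $m_c=2^{n_f}$ for which no stable linear allocator achieves $(\alpha,\beta)$.
\end{prop}
\begin{proof}
Write $n=n_f$ and take $M=[P\ \ I]$ as in the proof of Theorem~\ref{th:low}, so that $\|P\xi\|_\infty=\|\xi\|_1$. Let $\rho>1$ and $\omega_k=\rho^{2k}$. Actuator $k\le n$ has $\bar u_k=\rho^{1-2k}$ and $\bar r_k=\rho$. The other actuators have both bounds equal to one.

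Suppose that a stable linear allocator with transfer matrix $F$ achieves $(\alpha,\beta)$. Since $MF=I$, the two blocks of $F(s)P$ have the form $G(s)$ and $P(I-G(s))$. We use witnesses that are sums of growing exponentials on $[-T,0]$, shifted in time. As $T\to\infty$ the transients vanish, so the exponential response obeys the bounds at $t=0$.

The witness $(0,P\eb_ke^{\omega_{k-1}t}/\omega_{k-1})$ and the magnitude bound of actuator $k$ give $|G_{kk}(\omega_{k-1})|\le\alpha/\rho$. The witness $(\bar u_k\eb_ke^{\omega_kt},0)$ and the rate bounds of the second block give $|1-G_{kk}(\omega_k)|\le\beta/\rho$.

For a sign vector $\sigma$, take the witness $(0,P\xi)$ with
\[
\xi_k=\sigma_k\big(e^{\omega_{k-1}t}/\omega_{k-1}-e^{\omega_kt}/\omega_k\big).
\]
It is admissible, because the sums $\|\xi\|_1$ and $\|\dot\xi\|_1$ telescope. At $t=0$, the actuator of the second block associated with the row $\sigma^\T$ of $P$ has rate $\sum_k\sigma_k\sigma^\T(G(\omega_k)-G(\omega_{k-1}))\eb_k$. Averaging over $\sigma$ gives
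\[
\beta\ge\sum_{k=1}^n\big(G_{kk}(\omega_k)-G_{kk}(\omega_{k-1})\big)\ge n\Big(1-\frac{\alpha+\beta}\rho\Big),
\]
which is false for large $\rho$.
\end{proof}

\subsection{Remarks on feasibility issues}

The designs above are always feasible, and their guarantees carry over to every loop \eqref{eq:loop}. Let $\mathcal S$ be the set of triples $(x_p(0),x_c(0),w)$ for which the ideal loop generates a feasible demand. Outside $\mathcal S$, no scheme can keep $u_p=y_c$ at all times, even if it knows the model and the future disturbance.

\begin{prop}
Suppose that \eqref{eq:F} achieves $(\alpha,\beta)$, and let $\kappa=\max\{\alpha,\beta\}$. For every triple in $\kappa^{-1}\mathcal S$, the constrained loop with this allocator follows the ideal loop. If moreover $w=0$, then $(x_p,x_c,x_f)$ converges to zero.
\end{prop}
\begin{proof}
The ideal demand is $\kappa^{-1}$ times a feasible demand. By linearity, the command is admissible, so $u_p=My_f=y_c$. Convergence follows from the stability of the ideal loop and of $-g\Lambda$.
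\end{proof}

\begin{remark}[On the meaning of the lower bounds]
Theorem~\ref{th:low} and Proposition~\ref{pr:rate} are worst-case statements. The systems in their proofs depend on $(\alpha,\beta)$ and have widely separated time scales. A particular system may admit much smaller factors.
\end{remark}

\section{Optimization issues}\label{sec:optim}

For decentralized constraints, John weights can be taken diagonal and computed offline. With $N_0$ any basis matrix of $\ker M$, solve the concave maximization problem
\begin{equation}\label{eq:opt}
\max\ \log\det(N_0^\T WN_0)\quad\text{subject to}\quad W=\diag(\mu_i/\bar u_i^2),\quad\mu_i\ge0,\quad\textstyle\sum_i\mu_i=1,
\end{equation}
and the same problem with $\bar r_i$ for $V$. The proof of Lemma~\ref{lem:john} applies with $c=\eb_i/\bar u_i$. Uniform $\mu_i$ correspond to the weighting suggested in \cite{AT}.

Any feasible weights that are positive definite on $\ker M$ satisfy \eqref{eq:J1}. The proof of Theorem~\ref{th:exact} then shows that \eqref{eq:relay} achieves
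\[
\alpha=1+\max_i\|N_{(i)}\|_1/\bar u_i,\qquad\beta=1+\max_i\|N_{(i)}\Lambda\|_1/\bar r_i ,
\]
where $\|\cdot\|_1$ is the sum of the absolute values of the entries. These numbers certify an approximate solution of \eqref{eq:opt}, and they are at most $n_f+1$ at the optimum.

The weights of Theorem~\ref{th:axes} come from a fixed point argument, and we do not provide an algorithm for them. A candidate $b$ can be checked through Step 1 of the proof.

\section{Illustrative examples}\label{sec:ex}

\subsection{Example 1 - A slow actuator and a small one}

Let $M=[1\ \ 1]$, $\bar u=(1,\theta)$ and $\bar r=(\theta,1)$, where $1/\theta$ is a positive integer. Suppose that a memoryless allocator $y_f=\phi(y_c)$, linear or not, achieves $(\alpha,\beta)$. For $y\in[0,1]$, the witness $(y,\min\{t,\theta\})$ gives $|\phi_1(y+\theta)-\phi_1(y)|\le\beta\theta^2$. Hence $|\phi_1(1)-\phi_1(0)|\le\beta\theta$. Since $|\phi_2|\le\alpha\theta$, we get $2\alpha+\beta\ge1/\theta$. Memoryless allocators thus have no guarantee that depends only on the dimensions.

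John weights are $W=\diag(0,\theta^{-2})$ and $V=\diag(\theta^{-2},0)$, with $N=\theta[1\ \ {-1}]^\T$ and $\Lambda=1$. The allocator \eqref{eq:F} becomes the complementary filter
\[
\dot y_{f(1)}=g(y_c-y_{f(1)}),\qquad y_{f(2)}=y_c-y_{f(1)} .
\]
It achieves $(2+g^{-1},3+2g)$ for every $\theta$, while \eqref{eq:relay} achieves $(2,2)$.

\subsection{Example 2 - Satellite formation}

In the nominal formation problem of \cite{AT}, each satellite has the influence matrix $[1\ \ {-1}\ \ {-1}\ \ 1]$ and symmetrized thrust bounds of $50$~mN. Suppose that the thrusters also have arbitrary rate bounds $\bar r_i$. The two satellites can be treated separately, each with $n_f=3$. By symmetry, uniform $\mu_i$ solve \eqref{eq:opt} for $W$. Scaling Theorem~\ref{th:exact} by $1/4$ shows that the thrusters deliver in real time every force history that could be delivered with full preview under the bounds $12.5$~mN and $\bar r_i/4$.

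\section{Conclusion}\label{sec:conclu}

This paper determined what the absence of preview costs in control allocation, for a known influence matrix and symmetric convex magnitude and rate constraints. The worst-case oversizing factor is exactly $m_a-m_c+1$. The linear dynamic allocator stays within a constant multiple of it, and approaches it in magnitude when more rate is available. In rate, online optimization brings the factor arbitrarily close to one when more magnitude is available, which stable linear allocators cannot do in general.

For decentralized constraints, the loss is bounded in terms of the number of efforts alone. Its exact order remains open, between $m_c$ and $m_c^2$. The extension to the uncertain influence matrices of \cite{AT}, for which exact reproduction of the demand must be relaxed, is also left for future work.

\end{document}
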